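# Graph kernel margins using random phases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lovász ϑ kernel compares graphs through their orthonormal representations. Its main theoretical guarantee, due to Johansson et al. (2014), is a lower bound on the margin between random graphs and complements of planted clique graphs. The difficult ingredient is an upper bound on the Lovász number of a random graph, usually imported from random matrix theory. This paper proves the guarantee, that ingredient included, in about a page. We attach a random complex phase to every edge. A closed walk then contributes to the trace only if it crosses each edge equally often in both directions, and such walks can be summed one step at a time. The proof gives an explicit constant, has no error term, and covers a wider range of densities than the original statement.

## 1. Introduction

Graph kernels allow linear classifiers to be applied to graphs, and a bound on the margin is one way of justifying the choice of a kernel. Johansson et al. (2014) introduced the Lovász ϑ kernel and gave such a bound as their Lemma 3. It is the result announced in their abstract, and we take it as their main theorem. Suppose that $p(1-p)=\Omega(n^{-1}\log^4 n)$ and $k=2t\sqrt{n(1-p)/p}$, with $t$ large enough. The theorem says that, with probability $1-O(1/n)$, the kernel separates $G(n,p)$ from the corresponding model with a planted set of $k$ nodes, with margin

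$$\gamma\ \ge\ (t-c)\sqrt{\frac{n(1-p)}{p}}-o(\sqrt n) \tag{1}$$

for some constant $c$. The planted model is the complement of the planted clique graph $G(n,1-p,k)$. Section 5.1 explains why the statement must be read with this complement.

Most of the proof is elementary geometry. The exception is the estimate

$$\|A-\mathbb EA\|=O\big(\sqrt{np(1-p)}\big) \tag{2}$$

for the spectral norm of the centered adjacency matrix of $G(n,p)$. It is needed for sparse and dense graphs alike, with no logarithmic loss. A proof of (1) that cites (2) leaves out nearly all of the work, so it is the proof of (2) that we simplify.

**Main contributions** We prove (2) from the triangle inequality, Jensen's inequality and Markov's inequality, by giving each step of a walk one of three weights, see Section 4. We deduce (1) with $c=7$ and without the term $o(\sqrt n)$, whenever $np(1-p)\ge100\lceil\log n\rceil^2$, see Section 5. No result on random matrices or on ϑ is assumed.

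For completeness, Section 6 proves the two sampling theorems of Johansson et al. (2014). That section uses the usual Chernoff argument, and we claim no new method there.

## 2. Spectral bounds for random graphs

This section describes the earlier proofs and what we take from them. The reduction of (1) to (2) is classical. Lovász (1979) bounded ϑ by eigenvalues, Juhász (1982) applied this to random graphs, and Feige & Krauthgamer (2000) used ϑ to find planted cliques. Coja-Oghlan (2005) treated very sparse graphs, and Potechin & Xu (2026) obtained the sharp constant for $\vartheta(G(n,1/2))$.

The closest proof of (2) to ours is that of Füredi & Komlós (1981), refined by Vu (2007) to the range $np(1-p)=\Omega(\log^4n)$; see also Lu & Peng (2012). It counts the closed walks that use no edge exactly once. The hard part is that an edge may be reused in either direction. A walk can therefore have several ways to retrace an edge from its current node, and an encoding argument must bound how often this happens and record the choices. We keep their tree of first visits, but need no encoding.

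Other proofs replace the count by further tools. Feige & Ofek (2005) discretize the sphere, split pairs of coordinates into light and heavy ones, and prove a discrepancy property. Bandeira & van Handel (2016) compare moments with those of a smaller Gaussian matrix, which they control by Slepian's lemma and Gaussian concentration. Both methods reach degrees of order $\log n$, which ours does not. Mohanty & Rajaraman (2025) use the determinant of the nonbacktracking matrix, obtaining bounds that hold with constant probability.

A recent approach lets the matrix act on a space of vector-valued polynomials in its entries (Bandeira et al., 2026; Meller, 2026, who builds on Fang, 2026). Meller's general proof uses a moment comparison for polynomials and a net. These can be dropped for the estimate needed here, which gives the shortest alternative that we know. One must still construct the polynomial space and an orthonormal basis, truncate the operator by degree, and decompose it into blocks. Our proof works with an $n\times n$ matrix throughout.

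Two of our ingredients are standard. Symmetrization, and the exchange of random signs for other symmetric multipliers, come from probability in Banach spaces (Ledoux & Talagrand, 1991). The fact that rotation-invariant entries force opposite traversals is familiar from the Gaussian unitary ensemble (Anderson et al., 2010). Our contribution is to combine them so as to remove the encoding from the Füredi–Komlós argument. We have not seen this done elsewhere.

## 3. Orthonormal labellings and the kernel

In this section, we fix notation and prove two classical bounds on ϑ. Graphs have node set $V=\{1,\dots,n\}$ with $n\ge2$. Logarithms are natural, and $0<p<1$.

An *orthonormal labelling* of $G$ is a family of unit vectors $(\mathbf u_i)_{i\in V}$ in which distinct non-adjacent nodes receive orthogonal vectors.

**Definition 1** (Lovász, 1979). *The Lovász number of $G$ is*

$$\vartheta(G)=\min_{\mathbf c,(\mathbf u_i)}\ \max_{i\in V}\ (\mathbf c^\top\mathbf u_i)^{-2},$$

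*where $\mathbf c$ ranges over unit vectors and $(\mathbf u_i)$ over orthonormal labellings.*

**Definition 2** (Johansson et al., 2014). *Fix an optimal labelling of $G$. For nonempty $B\subseteq V$, let $\vartheta_B(G)=\min_{\|\mathbf c\|=1}\max_{i\in B}(\mathbf c^\top\mathbf u_i)^{-2}$. The linear Lovász ϑ kernel is the Euclidean inner product of the feature vectors $\varphi_G\in\mathbb R^n$ given by*

$$\varphi_G(d)=\binom nd^{-1}\sum_{|B|=d}\vartheta_B(G).$$

Whichever optimal labelling is fixed, the definitions give

$$1\le\vartheta_B(G)\le\vartheta(G),\qquad \varphi_G(n)=\vartheta(G). \tag{3}$$

Let $A$ be the adjacency matrix of $G$. Let $W$ have zero diagonal and entries $W_{ij}=A_{ij}-p$ for $i\ne j$.

**Lemma 1** (Lovász, 1979). *If $G$ has an independent set of size $k$, then $\vartheta(G)\ge k$. For every $G$, we have $\vartheta(G)\le1+\|W\|/p$.*

*Proof.* The vectors labelling an independent set $S$ are orthonormal, so $\sum_{i\in S}(\mathbf c^\top\mathbf u_i)^2\le1$. Some term is at most $1/|S|$, which gives the first claim.

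For the second, put $\lambda=\|W\|$. The matrix $W+\lambda I$ is positive semi-definite, so it is the Gram matrix of some vectors $\mathbf x_i$. These satisfy $\|\mathbf x_i\|^2=\lambda$, and $\mathbf x_i^\top\mathbf x_j=-p$ for distinct non-adjacent $i,j$. Hence

$$\mathbf u_i=\frac{(\sqrt p,\ \mathbf x_i)}{\sqrt{p+\lambda}}$$

is an orthonormal labelling. With $\mathbf c=(1,\mathbf 0)$, every $(\mathbf c^\top\mathbf u_i)^{-2}$ equals $1+\lambda/p$. ∎

## 4. Random phases

We now prove the spectral estimate. Call a closed walk *balanced* if, for all $i,j$, it steps from $i$ to $j$ as often as from $j$ to $i$. The expansion of $\mathbb E\operatorname{tr}W^\ell$ includes unbalanced walks, such as two laps of a triangle. The phases remove them.

**Lemma 2.** *For $G\sim G(n,p)$ and every even $\ell\ge2$,*

$$\mathbb E\|W\|^\ell\le n\Big(\frac\pi2\Big)^\ell(2x+\ell)^\ell,\qquad\text{where } x=\sqrt{2np(1-p)}.$$

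*Proof.* **Adding phases.** Let $A'$ be an independent copy of $A$. For $i<j$, let $\zeta_{ij}$ be uniform on the right half of the complex unit circle, independently of everything else. Define a Hermitian matrix $Z$ with zero diagonal by

$$Z_{ij}=(A_{ij}-A'_{ij})\,\zeta_{ij},\qquad Z_{ji}=\overline{Z_{ij}}\qquad(i<j).$$

Since $\mathbb E\zeta_{ij}=2/\pi$, we have $W=\frac\pi2\,\mathbb E[Z\mid A]$. The function $\|\cdot\|^\ell$ is convex and $\ell$ is even, so

$$\mathbb E\|W\|^\ell\le\Big(\frac\pi2\Big)^\ell\,\mathbb E\|Z\|^\ell\le\Big(\frac\pi2\Big)^\ell\,\mathbb E\operatorname{tr}Z^\ell. \tag{4}$$

The difference $A_{ij}-A'_{ij}$ is equally likely to be $1$ or $-1$. Thus $Z_{ij}$ is uniform on the whole circle with probability $\rho=2p(1-p)=x^2/n$, and is zero otherwise. For $r+s\ge1$, it follows that $\mathbb E\,Z_{ij}^{\,r}Z_{ji}^{\,s}$ equals $\rho$ if $r=s$, and $0$ if not. Expanding the trace over closed walks of length $\ell$ in the complete graph gives

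$$\mathbb E\operatorname{tr}Z^\ell=\sum_{w\text{ balanced}}\rho^{\,e(w)}, \tag{5}$$

where $e(w)$ is the number of distinct undirected edges used by $w$.

**Weighting steps.** Consider any walk of length $\ell$, closed or not. The *parent* of a visited node, other than the starting node, is the node from which it was first entered. Give each step the weight

- $x/n$, if it enters a node not visited before;
- $x$, if it goes from the current node to its parent for the first time;
- $1$, otherwise.

The weight of a walk is the product of the weights of its steps. Whatever the walk has done so far, its next step has at most $n$ options of the first kind, one of the second, and $\ell$ of the third, since the last lead to visited nodes. These options have total weight at most $2x+\ell$. There are $n$ starting nodes, so all walks of length $\ell$ together weigh at most $n(2x+\ell)^\ell$.

Now let $w$ be balanced, with $a$ steps of the first kind. These use $a$ distinct edges. By balance, each of these edges is also crossed from child to parent, so $w$ has exactly $a$ steps of the second kind. Its weight is therefore

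$$(x/n)^a\,x^a=\rho^a\ge\rho^{\,e(w)}.$$

Hence (5) is at most $n(2x+\ell)^\ell$, and (4) completes the proof. ∎

## 5. Classifying planted graphs

We turn to the margin. Let $G(n,1-p,k)$ be obtained by planting a clique of size $k$ in $G(n,1-p)$. Its complement $\overline G(n,1-p,k)$ is $G(n,p)$ with a planted independent set of size $k$. A hyperplane separates two classes with *margin* at least $\gamma$ if they lie on opposite sides of it, each at distance at least $\gamma$.

**Theorem 1.** *Suppose that $np(1-p)\ge100\lceil\log n\rceil^2$, and put $\mu=\sqrt{n(1-p)/p}$. With probability at least $1-1/n$, a graph $G\sim G(n,p)$ satisfies $\vartheta(G)\le14\mu$.*

*On this event, for every integer $k=2t\mu\le n$ with $t>7$, the hyperplane $\{\varphi:\varphi(n)=(t+7)\mu\}$ in linear Lovász ϑ kernel space separates $G$ from all outcomes of $\overline G(n,1-p,k)$, with margin*

$$\gamma\ge(t-7)\sqrt{\frac{n(1-p)}p}.$$

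*Proof.* Put $\sigma=\sqrt{np(1-p)}=p\mu$ and $\ell=2\lceil\log n\rceil$. By hypothesis $\ell\le\sigma/5$. Since $\frac\pi2(2\sqrt2+\frac15)<13/e$, Lemma 2 gives $\mathbb E\|W\|^\ell\le n(13\sigma/e)^\ell$. By Markov's inequality,

$$\Pr\big[\|W\|>13\sigma\big]\le ne^{-\ell}\le1/n. \tag{6}$$

Outside this event, Lemma 1 and (3) give

$$\varphi_G(n)=\vartheta(G)\le1+13\mu\le14\mu,$$

because $\mu\ge\sigma\ge1$. Every outcome $H$ of $\overline G(n,1-p,k)$ has an independent set of size $k$, so $\varphi_H(n)\ge2t\mu$. The two values lie on opposite sides of $(t+7)\mu$, each at distance at least $(t-7)\mu$. ∎

If $p(1-p)=\Omega(n^{-1}\log^4n)$, the hypothesis holds for all large $n$, so Theorem 1 contains (1). Rounding a non-integer $2t\mu$ costs at most $1/2$ in the margin.

In that range we may also take $\ell$ in (6) to be the largest even integer at most $\sigma/5$. The failure probability becomes $e^{-\Omega(\log^2n)}$. As the hyperplane is fixed in advance, it then separates any sample of polynomially many graphs with probability $1-O(1/n)$.

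### 5.1. The role of the complement

The text of Lemma 3 of Johansson et al. (2014) available to us writes the planted class as $G(n,1-p,k)$, without a bar, and we have not seen their supplementary proof. The parameter $1-p$ points to the complement, which gives both classes the background density $p$. Equivalently, one classifies $G(n,1-p)$ against $G(n,1-p,k)$ and evaluates the kernel on complements.

Without the complement, (1) does not hold for all large $t$. Take $(1-p)/p=10^{-4}$ and $t=50\sqrt n$, so that $k=n$. The planted graph is complete, so its Lovász number and all its features equal $1$. By (3) and Theorem 1, with probability at least $1-1/n$ all features of $G(n,p)$ lie in $[1,\,0.14\sqrt n]$. The two feature vectors are then within distance $0.14n$, whereas (1) asks for a margin of $n/2-O(\sqrt n)$.

Nor can any single feature give (1) for large fixed $t$ without the complement. Adding edges removes constraints from Definition 1 and so cannot increase ϑ. At $p=1/2$, the features of both classes therefore lie in $[1,14\sqrt n]$ with high probability, whatever the value of $t$.

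## 6. Sample complexity bound

This section recovers Theorems 1 and 2 of Johansson et al. (2014), independently of Sections 4 and 5. Both of their linear kernels have features $\varphi(d)=\mathbb EX$, where $X$ is a function of a uniformly random $d$-subset $B\subseteq V$. For the Lovász ϑ kernel, $X=\vartheta_B(G)$. For the SVM-ϑ kernel, $X=\sum_{j\in B}\alpha_j$, where $\alpha$ is a nonzero, nonnegative vector computed from $G$ (Jethava et al., 2013). Let $\hat\varphi(d)$ be the mean of $s$ independent copies of $X$.

**Theorem 2.** *For either kernel, if $0<\varepsilon\le1$ and $s\ge4n\log n/\varepsilon^2$, then*

$$\Pr[\hat\varphi(d)\ge(1+\varepsilon)\varphi(d)]\le1/n,\qquad \Pr[\hat\varphi(d)\le(1-\varepsilon)\varphi(d)]\le1/n.$$

*Proof.* We first check that $Y=X/\mathbb EX$ lies in $[0,n]$. The standard basis, with $\mathbf c=\mathbf 1/\sqrt n$, shows that $\vartheta(G)\le n$. So $1\le X\le n$ for the first kernel, by (3). For the second, $0\le X\le\sum_j\alpha_j=(n/d)\,\mathbb EX$.

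Hence $\operatorname{Var}Y\le\mathbb EY^2\le n$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{\eta(Y-1)}\le e^{\eta^2n}$ for $|\eta|\le1/n$. Apply Markov's inequality to the product of $s$ independent copies of $e^{\eta(Y-1)}$, with $\eta=\pm\varepsilon/(2n)$. Each tail is at most

$$e^{s(\eta^2n-|\eta|\varepsilon)}=e^{-s\varepsilon^2/(4n)}\le1/n.\qquad∎$$

For the SVM-ϑ kernel, this uses a factor of $n$ fewer samples than the original statement.

## 7. Conclusion

We have given a self-contained proof of the margin bound for the Lovász ϑ kernel. Random phases force each discovered node to be left at some time towards its parent. Since the parent is unique, this step needs no encoding, and the count of walks reduces to the sum $x+x+\ell$. The phases cost a constant factor in the spectral norm, so the method does not locate the edge of the spectrum. In the margin bound, this affects only the unspecified constant $c$.
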